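\documentclass{article}

\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\cH{{\cal H}}
\def\R{{\mathbb{R}}}
\def\eps{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\spann}{span}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Subgame Perfect Methods for Lipschitz, Proximal, and Constrained Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A method is subgame perfect if it gives the best possible worst-case guarantee conditional on whatever its oracle has revealed so far. Grimmer and Wang established this property in two separate models of nonsmooth convex optimization: Lipschitz functions with a subgradient oracle, and general convex functions with a proximal oracle. We solve a single game that has these models as its extreme cases. The objective is $M$-Lipschitz with $0<M\le\infty$, subgradient and proximal calls may be mixed in any prescribed order, and the feasible set may be unknown. In high dimension, the value of the game after any history, over all deterministic methods, equals the value of one second-order cone program. A new bundle method attains this value. For unconstrained problems, we also determine the full set of optimal queries. It follows that there is a continuum of subgame perfect subgradient methods, whereas the subgame perfect proximal point step is unique up to ties. These results answer two questions of Grimmer and Wang, on constraints and on the existence of other subgame perfect subgradient methods.
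\end{abstract}

\section{Introduction}

We study the convex problem
$$ f_\star=\min_{x\in C} f(x) $$
in high dimension, where $f$ may be nonsmooth and both $f$ and the closed convex set $C\subseteq\R^d$ are available only through an oracle. We place the initial guess at the origin. A method makes calls $i=0,\dots,N$, whose step lengths $\eta_i\ge0$ are fixed in advance. Given a query $x_i\in\R^d$, call $i$ returns $(y_i,f_i,g_i,\nu_i)$ with
\begin{equation}\label{eq:oracle}
y_i\in C,\qquad f_i=f(y_i),\qquad g_i\in\partial f(y_i),\qquad \nu_i\in N_C(y_i),\qquad x_i-y_i=\eta_ig_i+\nu_i .
\end{equation}
Here $N_C$ is the normal cone, and an adversary chooses among the valid responses. The method is judged by $f(y_N)-f_\star$.

When $\eta_i>0$, the point $y_i$ minimizes $f(y)+\frac{1}{2\eta_i}\|y-x_i\|^2$ over $C$, and $g_i,\nu_i$ certify its optimality. This is the proximal oracle of~\cite{Martinet,Rock76}, with parameter $L_i=1/\eta_i$. When $\eta_i=0$, the oracle projects $x_i$ onto $C$ and returns a subgradient there, as in the projected subgradient method~\cite{Shor}. If $C=\R^d$ and $\eta_N=0$, then $y_N=x_N$, so the last query is just the method's output.

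The minimax rates are known at both extremes. For $M$-Lipschitz functions with a minimizer of norm at most $R$, subgradient calls give exactly $MR/\sqrt{N+1}$~\cite{DT}. With proximal calls and no Lipschitz bound, the optimal method is the Optimized Proximal Point Algorithm (OPPA), which goes back to G\"uler~\cite{Guler}; its exact optimality was proved in~\cite{JDR}.

Minimax optimality says nothing about how well a method exploits favorable responses. Grimmer, Shu, and Wang~\cite{GSW} therefore asked for optimality in every subgame. Let $\cH$ be a history, that is, a list of the first $n\le N$ queries and responses. Its value is
\begin{equation}\label{eq:value}
\val(\cH)=\inf_{\text{methods}}\ \sup_{\text{instances}}\ f(y_N)-f_\star .
\end{equation}
The infimum is over deterministic rules for choosing $x_n,\dots,x_N$. The supremum is over the instances that could have produced $\cH$, together with their valid future responses. A method is \emph{subgame perfect} if it attains $\val(\cH)$ from every history.

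Grimmer and Wang~\cite{GW} brought this notion to nonsmooth problems. They proved that the Kelley cutting-plane-Like Method (KLM) of Drori and Teboulle~\cite{DT} is subgame perfect when $C=\R^d$ and all $\eta_i=0$. By a separate argument, they proved that their Subgame Perfect Proximal Point Algorithm (SPPPA) is subgame perfect for a normalized objective gap, along its own histories, when all $\eta_i>0$ and no Lipschitz bound is given. Both results compare against methods that query in the span of past subgradients. They left open the constrained version of the subgradient result~\cite[Remark~1]{GW}, and they asked whether KLM is the only subgame perfect subgradient method~\cite[Section~6]{GW}.

Two later lines of work are close to ours. For smooth unconstrained minimization, Hallak~\cite{Hallak} determined the value of an arbitrary history over all deterministic methods. Zoll and Grimmer~\cite{ZG} characterized the minimax optimal \emph{fixed-step} subgradient methods, and uniqueness of fixed-step methods in the smooth case is studied in~\cite{GJP}. These characterizations do not cover methods that adapt to the history.

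\paragraph{Contributions and organization.}
Section~\ref{sec:method} introduces a second-order cone program with value $\Theta_n$, and the Subgame Perfect Bundle Method (SPBM), which guarantees $f(y_N)-f_\star\le\Theta_n$. Our main result, Theorem~\ref{thm:perfect}, is that $\val(\cH)=\Theta_n$. It holds for every Lipschitz constant, every sequence of step lengths, and every history, with or without constraints, and with no span restriction. Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:all} describes all optimal queries in the unconstrained game. There we also recover the optimality of SPPPA and show that its step is forced. Section~\ref{sec:practical} gives the minimax rate explicitly; to our knowledge, even this was unknown for Lipschitz functions with a proximal oracle. It also shows that, for subgradient calls, the optimal number of calls can be attained without knowing $M$, $R$, or $N$.

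Only the lower bounds need an assumption on the dimension. In the settings of~\cite{GW}, the assumption in Theorem~\ref{thm:perfect} is implied by their condition $d\ge N+1$.

\section{The Subgame Perfect Bundle Method (SPBM)}\label{sec:method}

Fix $R>0$ and $M\in(0,\infty]$. All norms are Euclidean. An \emph{instance} is a pair $(f,C)$ such that $f$ attains its minimum over $C$ at some $x_\star$ with $\|x_\star\|\le R$, and the following holds.
\begin{itemize}
\item If $M<\infty$, then $f:\R^d\to\R$ is convex and $M$-Lipschitz. In the \emph{constrained game}, $C$ is any nonempty closed convex set. In the \emph{unconstrained game}, $C=\R^d$.
\item If $M=\infty$, then $f$ is closed, convex, and proper. Constraints can be absorbed into $f$, so we take $C=\R^d$. In this case we require all $\eta_i>0$.
\end{itemize}
Every query then has a response~\eqref{eq:oracle}. Throughout, a history is assumed to be consistent with at least one instance, but its queries are arbitrary.

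Given a history $\cH$ of length $n$, fix $m\in\argmin_{j<n}f_j$ and define
\begin{gather*}
\ell(z)=\max_{j<n}\{f_j+\ip{g_j}{z-y_j}\},\qquad P=\{z:\ip{\nu_j}{z-y_j}\le0\ \ \forall j<n\},\qquad \delta=f_m-\inf_P\ell,\\
Y=\conv\{y_j: j<n,\ f_j=f_m\},\qquad V=\spann\{y_j,g_j,\nu_j:j<n\}.
\end{gather*}
Every consistent instance has $\ell\le f$ and $C\subseteq P$. In particular,
\begin{equation}\label{eq:basic}
x_\star\in P,\qquad \ell(x_\star)\le f_\star\le f_m,\qquad \ell(y_j)=f_j\quad(j<n).
\end{equation}
Both $\ell$ and $P$ are invariant under translations orthogonal to all the $g_j$ and $\nu_j$. For $n=0$, we take $\ell\equiv-\infty$, $P=\R^d$, $V=\{0\}$, and $\delta=\infty$, and we omit constraints involving $f_m$.

\subsection{The Planning Subproblem}

For $\eps\ge0$ and $s=(s_n,\dots,s_N)$, let
$$\Delta_i(s,\eps)=\eps+\sum_{j=i}^N\eta_js_j,\qquad i=n,\dots,N+1.$$
The planning subproblem is
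\begin{equation}\label{eq:plan}
\Theta_n=\begin{cases}
\max\limits_{z,s,\eps}&\eps\\
\mathrm{s.t.}& z\in P,\qquad \ell(z)+\Delta_n(s,\eps)\le f_m,\\[2pt]
&\displaystyle\|z\|^2+\sum_{i=n}^N\frac{\Delta_i(s,\eps)^2}{s_i}\le R^2,\\
&0\le s_i\le M^2\quad (n\le i\le N),\qquad \eps\ge0,
\end{cases}
\end{equation}
where $\Delta^2/0$ means $0$ if $\Delta=0$ and $\infty$ otherwise. We call a feasible triple a \emph{plan}. The set of plans contains $(x_\star,0,0)$ and is closed. It is bounded because $\eta_i^2s_i\le R^2$, $s_i\le M^2$, and $\eps^2\le R^2s_N$. So the maximum is attained, and $0\le\Theta_n\le\delta$.

A plan describes a strategy for the adversary. Before call $i$, the objective gap is at least $\Delta_i$. The call reveals a new orthogonal subgradient of squared norm $s_i$ and lowers the gap by at most $\eta_is_i$. Hiding the minimizer along that new direction costs $\Delta_i^2/s_i$ in squared distance.

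Problem~\eqref{eq:plan} is a second-order cone program. One may restrict $z$ to $\spann\{g_j,\nu_j:j<n\}$, so its size does not depend on $d$. If all $\eta_i=0$ and $P=\R^d$, then $s_i=M^2$ is optimal, and~\eqref{eq:plan} becomes the planning problem of KLM.

Call $\cH$ \emph{regular} if $0<\Theta_n<\delta$. For a regular history and $r\in\R$, define
\begin{equation}\label{eq:D}
D(r)=\inf\Big\{\tfrac12\|z\|^2+\tfrac12\sum_{i=n}^N\frac{\Delta_i(s,\Theta_n)^2}{s_i}\ :\ z\in P,\ \ 0<s_i\le M^2,\ \ \ell(z)+\Delta_n(s,\Theta_n)\le f_m-r\Big\}.
\end{equation}

\begin{lemma}\label{lem:kkt}
Let $\cH$ be regular, and let $(z,s,\Theta_n)$ be an optimal plan.
\begin{enumerate}
\item[(a)] $D$ is convex and finite near $0$, and $D(0)=R^2/2$. For $r$ near $0$, problem~\eqref{eq:D} has a unique minimizer, which tends to $(z,s)$ as $r\to0$.
\item[(b)] $T\coloneqq\partial D(0)$ is a nonempty compact interval in $[0,\infty)$. Given $\tau\in T$, write
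$$\Delta_i=\Delta_i(s,\Theta_n),\qquad a_i=\Delta_i/s_i,\qquad \tau_i=\tau+a_n+\dots+a_i .$$
Then, for all $z'\in P$ and $i=n,\dots,N$,
\begin{gather}
\tfrac12\|z'\|^2\ \ge\ \tfrac12\|z\|^2-\tau\Delta_n+\tau\big(f_m-\ell(z')\big)+\tfrac12\|z'-z\|^2,\label{eq:kkt-z}\\
\tfrac12a_i^2\ \ge\ \eta_i\tau_i,\qquad\text{with equality if }s_i<M^2.\label{eq:kkt-s}
\end{gather}
\end{enumerate}
For $n=0$, we have $z=0$ and $T=\{0\}$, and terms multiplied by $\tau$ are omitted.
\end{lemma}
\begin{proof}
Problem~\eqref{eq:D} is jointly convex in $(z,s,r)$, so $D$ is convex. Since $\Theta_n<\delta$, some point of $P$ together with small $s_i$ satisfies the last constraint strictly at $r=0$. This is a Slater point, so $D$ is finite near $0$.

Clearly $D(0)\le R^2/2$. Suppose the inequality were strict. Moving a near-minimizer slightly toward the Slater point would give a plan with $\eps=\Theta_n$ in which both constraints involving $\Delta$ are strict. We could then increase $\eps$, a contradiction. Hence $D(0)=R^2/2$, and $(z,s)$ is a minimizer.

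The objective has compact sublevel sets because $\Delta_i^2/s_i\ge\Theta_n^2/s_i+\eta_i^2s_i$. Along a segment of minimizers, every term of the objective is affine. This fixes $z$. It then fixes $s_N,s_{N-1},\dots,s_n$ in turn, since $(\Delta_{i+1}+\eta_is_i)^2/s_i$ is strictly convex in $s_i$ once $\Delta_{i+1}>0$ is fixed. Compactness, uniqueness, and continuity of $D$ at $0$ give the convergence in (a).

The set $\partial D(0)$ is nonempty and compact, and it consists of the Lagrange multipliers of the last constraint~\cite[Theorem 29.1]{Rock70}. For such a multiplier $\tau\ge0$, the point $z$ minimizes the $1$-strongly convex function $\frac12\|\cdot\|^2+\tau\ell$ over $P$, and $\tau\ell(z)=\tau(f_m-\Delta_n)$. This gives~\eqref{eq:kkt-z}. Likewise, $s$ minimizes $\tau\Delta_n+\frac12\sum_i\Delta_i^2/s_i$ subject to $0<s_i\le M^2$. The derivative of this function in $s_i$ is $\eta_i\tau_i-\frac12a_i^2$, which gives~\eqref{eq:kkt-s}.
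\end{proof}

With $\tau_{n-1}=\tau$, condition~\eqref{eq:kkt-s} and the bound $s_i\le M^2$ are together equivalent to
\begin{equation}\label{eq:max-rule}
a_i=\max\Big\{\frac{\Delta_i}{M^2},\ \ \eta_i+\sqrt{\eta_i^2+2\eta_i\tau_{i-1}}\Big\}.
\end{equation}
The first entry is a Polyak-type subgradient step length. The second is the increment used by OPPA.

\subsection{Design of SPBM}

SPBM queries a weighted average of the best point found so far and the planned point $z$.

\begin{algorithm}[H]
\caption{The Subgame Perfect Bundle Method (SPBM)}
Given $M$, $R$, step lengths $\eta_0,\dots,\eta_N$, and any history, repeat the following for each remaining call $n$.
\begin{itemize}
\item Solve~\eqref{eq:plan} to obtain $(z,s,\Theta_n)$.
\item If $0<\Theta_n<\delta$, take any $\tau\in T$, set $a_n=\Delta_n/s_n$, and query $\displaystyle x_n=\frac{\tau y_m+a_nz}{\tau+a_n}$.
\item If $\Theta_n=\delta$, query $x_n=y_m$.
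\item If $0=\Theta_n<\delta$, query the least-norm point of $\{w\in P:\ell(w)\le f_m\}$.
\end{itemize}
\end{algorithm}

\begin{theorem}\label{thm:rate}
Start SPBM from any history of length $n\le N$, in any dimension. On every consistent instance,
$$ f(y_N)-f_\star\le\Theta_N\le\dots\le\Theta_{n+1}\le\Theta_n .$$
\end{theorem}

Our main result is that this guarantee cannot be improved.

\begin{theorem}\label{thm:perfect}
Let $\cH$ be a history of length $n\le N$ in the constrained or the unconstrained game, and suppose
\begin{equation}\label{eq:dim}
d\ge\dim V+N-n+1 .
\end{equation}
For every deterministic method, there are an instance consistent with $\cH$ and valid responses such that $\min_{0\le j\le N}f(y_j)-f_\star\ge\Theta_n$. Consequently,
$$\val(\cH)=\Theta_n,$$
and SPBM attains this value. In particular, SPBM is subgame perfect when $d\ge3N+1$.
\end{theorem}

\begin{remark}
Suppose $C=\R^d$ and every past query lies in the span of the earlier subgradients. Then $\dim V\le n$, so~\eqref{eq:dim} follows from $d\ge N+1$. On such histories, SPBM also queries within the span. Taking all $\eta_i=0$ therefore recovers~\cite[Theorem 2.2]{GW}. The result of~\cite{GW} on SPPPA is recovered in Section~\ref{subsec:normalized}.
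\end{remark}

\subsection{Proof of Theorem~\ref{thm:rate}}

One inequality handles the subgradient, the proximal step, and the projection together.

\begin{lemma}\label{lem:oracle}
Let $x_n=(1-\theta)\bar y+\theta z$, where $\theta\in[0,1]$, $\bar y\in Y$, and $z\in\R^d$. (For $n=0$, take $\theta=1$.) Suppose $z'\in\R^d$ and $\Delta\in\R$ satisfy
$$\ip{\nu_n}{z'-y_n}\le0,\qquad \ip{g_n}{z'-y_n}\le-\Delta .$$
Then there is a number $\gamma\in[0,\|g_n\|]$ such that
$$\Delta+\eta_n\gamma^2\le(1-\theta)(f_m-f_n+\Delta)+\theta\gamma\|z'-z\| .$$
\end{lemma}
\begin{proof}
Let $p=(1-\theta)(\bar y-y_n)+\theta(z'-y_n)$. Since $\bar y\in C$ and $f(\bar y)\le f_m$, we have
$$\ip{\nu_n}{p}\le0,\qquad \theta\Delta-(1-\theta)(f_m-f_n)\le-\ip{g_n}{p}.$$
So it suffices to find $\gamma$ with $-\ip{g_n}{p}\le\theta\gamma\|z'-z\|-\eta_n\gamma^2$.

If $\ip{g_n}{p}\ge0$, take $\gamma=0$. Otherwise, take $\gamma=-\ip{g_n}{p}/\|p\|$. By~\eqref{eq:oracle}, $p=\theta(z'-z)+\eta_ng_n+\nu_n$. Taking the inner product with $p$ and dividing by $\|p\|$ gives $\|p\|\le\theta\|z'-z\|-\eta_n\gamma$. Multiplying by $\gamma$ finishes the proof.
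\end{proof}

For later use, we analyze a whole set of queries that contains the query of SPBM. For a regular history, define
\begin{equation}\label{eq:Q}
\widehat T=\begin{cases}[0,\max T]&\text{if }\eta_n=0\text{ and }n<N,\\ T&\text{otherwise,}\end{cases}
\qquad
Q=\Big\{\frac{\hat\tau\bar y+a_nz}{\hat\tau+a_n}:\hat\tau\in\widehat T,\ \bar y\in Y\Big\}.
\end{equation}
For $n=0$, we set $Q=\{0\}$.

\begin{proposition}\label{prop:step}
Let $\cH$ be regular and $x_n\in Q$. Every consistent response gives $\Theta_{n+1}\le\Theta_n$ if $n<N$, and $f_N-f_\star\le\Theta_N$ if $n=N$.
\end{proposition}
\begin{proof}
If $n<N$, let $(z',(s_i')_{i>n},\eps')$ be an optimal plan for the extended history. If $n=N$, let $z'=x_\star$ and $\eps'=f_N-f_\star$. We must show that $\eps'\le\Theta_n$. Write $\Delta_i'=\Delta_i(s',\eps')$ for $i>n$. In both cases, $z'\in P$ and
\begin{gather}
\ip{\nu_n}{z'-y_n}\le0,\qquad \ip{g_n}{z'-y_n}\le-\Delta_{n+1}',\qquad \ell(z')\le f_n-\Delta'_{n+1},\label{eq:cont1}\\
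\|z'\|^2+\sum_{i>n}(\Delta_i')^2/s_i'\le R^2.\label{eq:cont2}
\end{gather}

Set $G=f_m-\ell(z')$ and $\zeta=\|z'-z\|$. Let $\hat\tau$ be the parameter of $x_n$ in~\eqref{eq:Q}. Apply Lemma~\ref{lem:oracle} with $\theta=a_n/(\hat\tau+a_n)$ and $\Delta=\Delta'_{n+1}$. Put $s_n'=\gamma^2\le M^2$ and $\Delta_n'=\Delta_{n+1}'+\eta_ns_n'$. By~\eqref{eq:cont1}, $f_m-f_n+\Delta'_{n+1}\le G$, so
$$(\hat\tau+a_n)\Delta_n'\le\hat\tau G+a_n\gamma\zeta\le\hat\tau G+\tfrac12\zeta^2+\tfrac12a_n^2s_n' .$$

If $\hat\tau\in T$, let $\tau=\hat\tau$. Otherwise, let $\tau=\max T>\hat\tau$. In this second case $\eta_n=0$ and $n<N$, so the new plan satisfies $\Delta_n'=\Delta_{n+1}'\le G$. In either case, $(\tau-\hat\tau)\Delta_n'\le(\tau-\hat\tau)G$. Adding this to the previous display gives
\begin{equation}\label{eq:onestep}
\tau G+\tfrac12\zeta^2\ge\tau_n\Delta_n'-\tfrac12a_n^2s_n' .
\end{equation}

Now define the affine function
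$$\Lambda(s',\eps')=\tau\Delta_n'+\sum_{i=n}^N\big(a_i\Delta_i'-\tfrac12a_i^2s_i'\big)=\tau_N\eps'+\sum_{i=n}^N\big(\eta_i\tau_i-\tfrac12a_i^2\big)s_i' .$$
Condition~\eqref{eq:kkt-s} gives $\Lambda(s',\eps')\ge\Lambda(s,\Theta_n)+\tau_N(\eps'-\Theta_n)$. Also, $D(0)=R^2/2$ gives $\Lambda(s,\Theta_n)=\tau\Delta_n+\frac12(R^2-\|z\|^2)$. Combine~\eqref{eq:cont2}, \eqref{eq:kkt-z}, and~\eqref{eq:onestep} with the bounds $(\Delta_i')^2/(2s_i')\ge a_i\Delta_i'-\frac12a_i^2s_i'$ for $i>n$. This yields
$$\tfrac12R^2\ge\tfrac12\|z\|^2-\tau\Delta_n+\Lambda(s',\eps')\ge\tfrac12R^2+\tau_N(\eps'-\Theta_n).$$
Since $\tau_N>0$, we conclude that $\eps'\le\Theta_n$.
\end{proof}

\begin{proposition}\label{prop:irregular}
Suppose $\cH$ is not regular. If $n<N$, then $\Theta_{n+1}\le\Theta_n$ after any query. If $n=N$, then the query of SPBM gives $f_N-f_\star\le\Theta_N$.
\end{proposition}
\begin{proof}
First note that a query $x_n\in C$ gives $f_n\le f(x_n)$. Indeed, \eqref{eq:oracle} implies
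$$\|x_n-y_n\|^2\le\eta_n\ip{g_n}{x_n-y_n}\le\eta_n\big(f(x_n)-f_n\big),$$
which settles both $\eta_n>0$ and $\eta_n=0$.

Suppose $\Theta_n=\delta$. Extending the history cannot increase $\delta$, so $\Theta_{n+1}\le\Theta_n$. The query $y_m$ gives $f_n-f_\star\le f_m-\ell(x_\star)\le\delta$.

Suppose $0=\Theta_n<\delta$. No $w\in P$ has both $\ell(w)<f_m$ and $\|w\|<R$, since it would form a plan with all $s_i=\eps$ small and positive. A plan with $\eps>0$ for the extended history would supply such a $w$, so $\Theta_{n+1}=0$. Since $\delta>0$, the set $\{w\in P:\ell(w)\le f_m\}$ is the closure of $\{w\in P:\ell(w)<f_m\}$. All of its points therefore have norm at least $R$. By~\eqref{eq:basic}, its least-norm point is $x_\star$. Querying this point gives $f_n=f_\star$.
\end{proof}

Theorem~\ref{thm:rate} follows by applying these two propositions to calls $n,\dots,N$.

\section{Subgame Perfection of SPBM}\label{sec:lower}

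Our hard functions are maxima of affine pieces with new orthogonal slopes, as in~\cite{DT,JDR,GW}. We add the pieces one at a time and orient each one after seeing the query. This is the resisting oracle technique of~\cite{NY}; one new direction per query is also used in the smooth setting in~\cite{Drori,Hallak}. The slopes and offsets are read off from a plan.

\subsection{Dynamic Construction of a Hard Instance}

The next lemma allows the new slope to be tilted, which we will need in Section~\ref{sec:all}.

\begin{lemma}\label{lem:piece}
Let $\cH$ have length $n$. Suppose an affine function $\alpha$ with gradient $g$, a number $t$, and a point $z^+\in P$ satisfy
\begin{enumerate}
\item[(i)] $\|g\|\le M$, $t\le f_m$, and $\alpha(y_j)\le f_j$ for all $j<n$;
\item[(ii)] $\ell(z^+)\le t$, $\alpha(z^+)\le t$, and $\|z^+\|\le R$;
\item[(iii)] $\ip{g}{g_j}\le\|g\|^2$ and $\ip{g}{\nu_j}=0$ for all $j<n$.
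\end{enumerate}
Let $f^+=\max\{\ell,\alpha,t\}$. Then $(f^+,P)$ is an instance consistent with $\cH$, with optimal value $t$. On this instance, every response to a query $x_n$ satisfies
\begin{equation}\label{eq:response}
f_n\ge\alpha(x_n)-\eta_n\|g\|^2,\qquad y_n,g_n,\nu_n\in V+\spann\{x_n,g\}.
\end{equation}
Moreover, suppose $n<N$, $\eps'\ge0$, and $s'_{n+1},\dots,s'_N\in[0,M^2]$ satisfy
\begin{equation}\label{eq:newplan}
t+\Delta_{n+1}(s',\eps')\le\min\{f_m,f_n\},\qquad \|z^+\|^2+\sum_{i>n}\Delta_i(s',\eps')^2/s_i'\le R^2 .
\end{equation}
Then $(z^+,s',\eps')$ is a plan for the extended history.
\end{lemma}
\begin{proof}
The function $f^+$ is convex, and all its slopes have norm at most $M$. By (ii), it attains its minimum $t$ over $P$ at $z^+$. By (i) and~\eqref{eq:basic}, $f^+(y_j)=f_j$ and $g_j\in\partial f^+(y_j)$. We also have $y_j\in P$ and $\nu_j\in N_P(y_j)$. So $(f^+,P)$ is consistent with $\cH$. In the unconstrained game, $P=\R^d$ as required.

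In any response, $g_n$ is a convex combination of $0,g,g_0,\dots,g_{n-1}$, and $\nu_n$ is a nonnegative combination of $\nu_0,\dots,\nu_{n-1}$. This proves the inclusion in~\eqref{eq:response}. Together with (iii), it also gives
$$f_n\ge\alpha(y_n)=\alpha(x_n)-\eta_n\ip{g}{g_n}-\ip{g}{\nu_n}\ge\alpha(x_n)-\eta_n\|g\|^2 .$$

Finally, the extended history comes from $(f^+,P)$. Its polyhedron therefore contains $z^+$, and its lower model at $z^+$ is at most $f^+(z^+)=t$. The remaining constraints of~\eqref{eq:plan} follow from~\eqref{eq:newplan}.
\end{proof}

\subsection{Proof of Subgame Perfection}

\begin{proof}[Proof of Theorem~\ref{thm:perfect}]
The lower bound is trivial if $\Theta_n=0$, so let $\eps=\Theta_n>0$. We show how to answer one query while preserving both~\eqref{eq:dim} and the existence of a plan with this $\eps$.

Let $(z,s,\eps)$ be a plan for the current history, whose length we again call $n$. After projecting $z$ onto $V$, we may assume $z\in V$. Let $x_n$ be the method's query. By~\eqref{eq:dim}, $V\ne\R^d$, so there is a unit vector $e\perp V$ with $x_n\in V+\R_{\ge0}\,e$. Write $\Delta_i=\Delta_i(s,\eps)$ and define
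$$\alpha(w)=f_m+\sqrt{s_n}\,\ip{e}{w},\qquad t=f_m-\Delta_n,\qquad z^+=z-\frac{\Delta_n}{\sqrt{s_n}}\,e .$$
For the empty history, use $0$ in place of $f_m$ in these formulas. Then $z^+\in P$ and
$$\alpha(y_j)=f_m,\qquad \ell(z^+)=\ell(z)\le t=\alpha(z^+),\qquad \|z^+\|^2=\|z\|^2+\Delta_n^2/s_n\le R^2 .$$
Since $e\perp V$, all hypotheses of Lemma~\ref{lem:piece} hold. Answer the query using $(f^+,P)$. As $\alpha(x_n)\ge f_m$, the bound~\eqref{eq:response} gives
$$\min\{f_m,f_n\}\ge f_m-\eta_ns_n=t+\Delta_{n+1}.$$

If $n<N$, then $(z^+,(s_i)_{i>n},\eps)$ is a plan for the extended history. The new response lies in $V+\R e$, so~\eqref{eq:dim} persists and we repeat. If $n=N$, then $(f^+,P)$ is consistent with the entire transcript. Its optimal value is $t$, and $\min_{j\le N}f_j\ge t+\eps$. This proves the lower bound.

Theorem~\ref{thm:rate} gives the matching upper bound. The last claim follows from $\dim V\le3n$.
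\end{proof}

\section{Characterization of Subgame Perfect Methods}\label{sec:all}

This section concerns the unconstrained game. Call a query \emph{optimal at $\cH$} if some method that begins with it attains $\val(\cH)$. A method is subgame perfect exactly when all of its queries are optimal.

\begin{theorem}\label{thm:all}
Let $\cH$ be a history of length $n\le N$ in the unconstrained game, with $d\ge\dim V+N-n+2$. (This holds for every history when $d\ge2N+2$.)
\begin{enumerate}
\item[(a)] If $\cH$ is regular, then the set of optimal queries is exactly the set $Q$ in~\eqref{eq:Q}.
\item[(b)] If $\cH$ is not regular and $n<N$, then every query is optimal.
\end{enumerate}
\end{theorem}

The theorem shows a sharp difference between the two kinds of calls.

\emph{Subgradient calls.} Suppose all $\eta_i=0$, $n<N$, and $\cH$ is regular. The query of KLM is $z$, which corresponds to $\hat\tau=0$. It is the only optimal query if and only if $z=0$. Indeed, $z=0$ gives $T=\{0\}$ when the constraint on $\ell$ is slack. To treat the general case, note that $y_m\neq z$, so $Q=\{z\}$ is equivalent to $T=\{0\}$, and $0\in T$ forces $z=0$. The converse holds as well: if $z=0$ and $\tau>0$ belonged to $T$, then $0$ would minimize $\ell$ and satisfy $\ell(0)=f_m-\Theta_n$, contradicting $\Theta_n<\delta$. Whenever $z\ne0$, the set $Q$ therefore contains a nondegenerate segment, so there is a continuum of subgame perfect subgradient methods.

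For example, let $N\ge2$, $x_0=0$, and $\|g_0\|=M$. Then $\Theta_1=MR/\sqrt{N+1}$, $z=-\Theta_1g_0/M^2$, and $T=\{a_1\}$. The optimal second queries are
$$x_1=-\lambda\,\frac{R}{M\sqrt{N+1}}\,g_0,\qquad \tfrac12\le\lambda\le1 .$$
KLM takes $\lambda=1$, and SPBM takes $\lambda=\frac12$. The latter is also the first step of the fixed-step method of Drori and Taylor~\cite{DTaylor}.

\emph{Proximal calls.} Suppose $\cH$ is regular, $\eta_n>0$, and $s_n<M^2$. Then~\eqref{eq:kkt-s} forces $T=\{a_n^2/(2\eta_n)-a_n\}$. The optimal query is unique apart from the choice of $\bar y\in Y$.

\subsection{Proof of Theorem~\ref{thm:all}}

Part (b) and the optimality of every point of $Q$ follow from Propositions~\ref{prop:step} and~\ref{prop:irregular} and Theorems~\ref{thm:rate} and~\ref{thm:perfect}. Now let $\cH$ be regular and $x\notin Q$. We separate $x$ from $Q$, and then tilt the next affine piece in the separating direction.

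\paragraph{Separation.}
The set $Q$ consists of the points $(1-\theta)\bar y+\theta z$, with $\bar y\in Y$ and $\theta$ in a compact interval. It is thus a compact convex subset of $V$. Let $v$ be $x$ minus its projection onto $Q$. Then $v\in V+\R x$, and
$$\hat\tau\ip{v}{\bar y-x}+a_n\ip{v}{z-x}<0\qquad\forall\,\hat\tau\in\widehat T,\ \bar y\in Y .$$
Let $h_0=\max_{\bar y\in Y}\ip{v}{\bar y-x}$. Set $h=\max\{h_0,0\}$ if $\eta_n=0$ and $n<N$, and set $h=h_0$ otherwise. By the definition of $\widehat T$,
\begin{equation}\label{eq:kappa}
\kappa\coloneqq\max_{\tau\in T}\tau h+a_n\ip{v}{z-x}<0 .
\end{equation}
For $n=0$, take $h=0$ and use $0$ in place of $f_m$ below.

\paragraph{The tilted piece.}
For small $\sigma>0$, let $(\tilde z,\tilde s)$ be the minimizer of~\eqref{eq:D} at $r=\sigma h+\sigma^2$. Then $\tilde z\in V$, and $(\tilde z,\tilde s)\to(z,s)$ as $\sigma\to0$ by Lemma~\ref{lem:kkt}. Put $\eps'=\Theta_n+\sigma^2$ and $\Delta_i'=\Delta_i(\tilde s,\eps')$. Choose a unit vector $e\perp V+\R x$, and define
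\begin{gather*}
b=\sqrt{\tilde s_n-\sigma^2\|v\|^2},\qquad g=\sigma v+be,\qquad \alpha(w)=f_m-\sigma h+\ip{g}{w-x},\\
t=f_m-\sigma h-\Delta_n',\qquad \xi=\frac{\Delta_n'+\sigma\ip{v}{\tilde z-x}}{b},\qquad z^+=\tilde z-\xi e .
\end{gather*}

We check the hypotheses of Lemma~\ref{lem:piece} for small $\sigma$. We have $\|g\|^2=\tilde s_n\le M^2$ and $t\le f_m$. Next,
$$\alpha(y_j)=f_m+\sigma\big(\ip{v}{y_j-x}-h\big).$$
This is at most $f_j$: by the choice of $h$ if $f_j=f_m$, and because $\sigma$ is small if $f_j>f_m$. So (i) holds. Condition (iii) holds because $\ip{g}{g_j}=O(\sigma)$ and $\nu_j=0$.

For (ii), the definitions give $\alpha(z^+)=t$ and $\ell(z^+)=\ell(\tilde z)\le t$. To bound the distance, expand
$$\tfrac12\xi^2=\frac{\Delta_n(\tilde s,\Theta_n)^2}{2\tilde s_n}+\sigma a_n\ip{v}{z-x}+o(\sigma).$$
The convex function $D$ is Lipschitz near $0$, and its directional derivative there is $D'(0;h)=\max_{\tau\in T}\tau h$. Therefore
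\begin{align*}
\tfrac12\|z^+\|^2+\tfrac12\sum_{i>n}\frac{(\Delta_i')^2}{\tilde s_i}
&=D(\sigma h+\sigma^2)+\sigma a_n\ip{v}{z-x}+o(\sigma)\\
&=\tfrac12R^2+\sigma\kappa+o(\sigma).
\end{align*}
By~\eqref{eq:kappa}, this is less than $R^2/2$ for small $\sigma$. This proves (ii) and the second condition in~\eqref{eq:newplan}.

\paragraph{The resulting loss.}
Answer the query $x$ using $f^+$. By~\eqref{eq:response},
$$f_n\ge f_m-\sigma h-\eta_n\tilde s_n=t+\Delta_{n+1}' .$$
If $n=N$, this says $f_N-f_\star\ge\eps'>\Theta_N$, so $x$ is not optimal.

If $n<N$, then $h\ge0$ or $\eta_n>0$. Hence we also have $f_m\ge t+\Delta_{n+1}'$ for small $\sigma$. Lemma~\ref{lem:piece} now gives $\Theta_{n+1}\ge\eps'>\Theta_n$. The dimension of $V$ has grown by at most two, so Theorem~\ref{thm:perfect} applies to the extended history. It shows that every continuation has worst-case gap greater than $\Theta_n$. Thus $x$ is not optimal.\qed

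\subsection{The Normalized Game and the Uniqueness of SPPPA}\label{subsec:normalized}

Now let $M=\infty$ and drop the bound $R$. As in~\cite{GW}, we seek the least $\Psi$ for which a method guarantees
\begin{equation}\label{eq:normalized}
f(y_N)-f_\star\le\Psi\cdot\tfrac12\|x_\star\|^2
\end{equation}
for every consistent $f$ and each of its minimizers. Define
\begin{equation}\label{eq:tauprime}
\tau'=\inf\Big\{\frac{\|w\|^2}{2(f_m-\ell(w))}:\ell(w)<f_m\Big\}\in[0,\infty],
\end{equation}
with $\tau'=0$ for $n=0$. Starting from $\tau_{n-1}=\tau'$, run the OPPA recurrence
\begin{equation}\label{eq:oppa}
a_i=\eta_i+\sqrt{\eta_i^2+2\eta_i\tau_{i-1}},\qquad \tau_i=\tau_{i-1}+a_i .
\end{equation}
It satisfies $\frac12a_i^2=\eta_i\tau_i$. If $\tau'<\infty$, let $z$ minimize $F(w)=\frac12\|w\|^2+\tau'(\ell(w)-f_m)$.

\begin{theorem}\label{thm:normalized}
For any history satisfying~\eqref{eq:dim}, the least $\Psi$ achievable by a deterministic method is $1/\tau_N$. Suppose also that $0<\tau'<\infty$ and $d\ge\dim V+N-n+2$. Then the optimal queries are exactly
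\begin{equation}\label{eq:spppa}
x_n=\frac{\tau'\bar y+a_nz}{\tau_n},\qquad\bar y\in Y .
\end{equation}
\end{theorem}
\begin{proof}
If $\tau'=\infty$, then $y_m$ is a minimizer, and querying it achieves $\Psi=0$. Assume $\tau'<\infty$.

\emph{Upper bound.} We have $F\ge0$, so strong convexity gives $F(w)\ge\frac12\|w-z\|^2$. Query~\eqref{eq:spppa} (the origin if $n=0$), and let $\ell^+$ be the extended lower model. For any $z'$, apply Lemma~\ref{lem:oracle} with $\Delta=f_n-\ell^+(z')$ and $\theta=a_n/\tau_n$. This gives
$$\tau_n(\Delta+\eta_n\gamma^2)\le\tau'\big(f_m-\ell(z')\big)+a_n\gamma\|z'-z\|\le\tfrac12\|z'\|^2+\tfrac12a_n^2\gamma^2 .$$
The terms in $\gamma^2$ cancel, so $\tau_n(f_n-\ell^+(z'))\le\frac12\|z'\|^2$ for all $z'$. Thus the next value of~\eqref{eq:tauprime} is at least $\tau_n$. Taking $z'=x_\star$ also gives $\tau_n(f_n-f_\star)\le\frac12\|x_\star\|^2$. The recurrence~\eqref{eq:oppa} is monotone, so repeating this step achieves $\Psi=1/\tau_N$.

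\emph{Lower bound.} Take $w$ with $\Delta_n\coloneqq f_m-\ell(w)>0$. For $n=0$, take $w=0$ and $\Delta_0=1$. Run~\eqref{eq:oppa} from $\tau_{n-1}=\|w\|^2/(2\Delta_n)$ instead of $\tau'$. Set $s_i=\Delta_i/a_i$ and $\Delta_{i+1}=\Delta_i-\eta_is_i$, which is positive because $a_i\ge2\eta_i$. Then
$$\tau_i\Delta_{i+1}=\tau_{i-1}\Delta_i+\frac{\Delta_i^2}{2s_i}.$$
Summing shows that $(w,s,\Delta_{N+1})$ is a plan for the radius $R$ defined by $R^2=2\tau_N\Delta_{N+1}$. The history is consistent with this radius, as witnessed by the function $\max\{\ell,\ell(w)\}$ when $n\ge1$. Theorem~\ref{thm:perfect} forces a gap of at least $R^2/(2\tau_N)$ on an instance with $\|x_\star\|\le R$. Letting $w$ approach the infimum in~\eqref{eq:tauprime} proves the lower bound.

\emph{Uniqueness.} Suppose $0<\tau'<\infty$. A minimizing sequence for~\eqref{eq:tauprime} is bounded, since $f_m-\ell$ grows at most linearly. If a limit point had $\ell=f_m$, it would be the origin. Scaling any admissible $w$ toward the origin would then give $\tau'=0$. So the infimum is attained. The minimizer is $z$, because $F$ vanishes there.

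Use $w=z$ in the plan above. A method achieving $\Psi=1/\tau_N$ guarantees a gap of at most $\Delta_{N+1}$ in the game with radius $R$. By Theorem~\ref{thm:perfect}, both the plan and the method are optimal for that game. The history is regular there, since $0<\Delta_{N+1}<\Delta_n\le\delta$. Condition~\eqref{eq:kkt-s} gives $T=\{\tau'\}$. Theorem~\ref{thm:all} now forces~\eqref{eq:spppa}.
\end{proof}

With its multipliers $\mu$ set to zero, the planning problem of SPPPA in~\cite{GW} is the dual of~\eqref{eq:tauprime}. Its guarantee is therefore at least as strong as $1/\tau_N$, and Theorem~\ref{thm:normalized} recovers its subgame perfection. The formula for the value is the proximal counterpart of Hallak's result for smooth functions~\cite{Hallak}. The uniqueness statement shows that, up to ties, no other step could have been used.

\section{Practical Considerations}\label{sec:practical}

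\subsection{Explicit Minimax Rates}

For the empty history, the planning subproblem reduces to a scalar recurrence.

\begin{corollary}\label{cor:minimax}
Let $d\ge N+1$. Given $\Delta_0>0$ and $\tau_{-1}=0$, define $a_i$ by~\eqref{eq:max-rule}, and set $\tau_i=\tau_{i-1}+a_i$ and $\Delta_{i+1}=(1-\eta_i/a_i)\Delta_i$. For
$$R^2=\sum_{i=0}^Na_i\Delta_i,$$
the minimax value of both games is $\Theta_0=\Delta_{N+1}$. Every $R>0$ arises from some $\Delta_0$.

In particular, let $K=N+1$ and $\eta_i=1/L$ for all $i$. If $LR\ge3MK^{3/2}$, then
\begin{equation}\label{eq:closed}
\Theta_0=\sqrt{\frac{M^2R^2}{K}-\frac{M^4(K^2-1)}{12L^2}}-\frac{M^2(K+1)}{2L}.
\end{equation}
\end{corollary}
\begin{proof}
Put $s_i=\Delta_i/a_i$ and $\eps=\Delta_{N+1}$. Then~\eqref{eq:max-rule} is the optimality condition for minimizing the convex function $\sum_i\Delta_i(s,\eps)^2/s_i$ over $0<s_i\le M^2$. The minimum equals $R^2$ and is strictly increasing in $\eps$. Hence $\Theta_0=\eps$. Conversely, the empty history is regular for every $R$, so its optimal plan obeys the recurrence by Lemma~\ref{lem:kkt}.

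For~\eqref{eq:closed}, take all $s_i=M^2$, and let $\eps$ be the stated value. The numbers $a_i=\eps/M^2+(K-i)/L$ have mean $\bar a=\eps/M^2+(K+1)/(2L)$, and
$$M^2\sum_ia_i^2=M^2K\Big(\bar a^2+\frac{K^2-1}{12L^2}\Big)=R^2 .$$
The hypothesis gives $\bar a\ge2.98K/L$. Thus $\eps>0$ and $a_i\ge\bar a-K/(2L)\ge0.83\,\bar a$. It follows that $\frac12a_i^2\ge K\bar a/L\ge\tau_i/L$, which is~\eqref{eq:kkt-s}.
\end{proof}

At $LR=3MK^{3/2}$, formula~\eqref{eq:closed} is at most $\frac56MR/\sqrt K$. The guarantee of OPPA there is asymptotic to $3MR/\sqrt K$. So, for large $K$, the exact rate improves on the better of the two known rates by a constant factor.

\subsection{Removing the Parameters for Subgradient Calls}

Suppose all $\eta_i=0$, and a target accuracy $\eps>0$ is given in place of $M$, $R$, and $N$. Consider the rule that queries the least-norm point of
$$Z_n=\{z\in P:\ell(z)\le f_m-\eps\}$$
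and stops if this set is empty. This is a level method in the style of~\cite{LNN,BN}, and its analysis below is the standard one. What Theorem~\ref{thm:perfect} adds is that the rule is exactly optimal after every history.

\begin{proposition}
For every $M<\infty$, $R$, history of length $n$, and $N\ge n$ with $\Theta_n\le\eps$, this rule finds a point $y_j$ with $j\le N$ and $f(y_j)-f_\star\le\eps$. If $\Theta_n>\eps$ and~\eqref{eq:dim} holds, then no deterministic method can guarantee this, even if it knows $M$, $R$, and $N$.
\end{proposition}
\begin{proof}
The second claim is Theorem~\ref{thm:perfect}. For the first, suppose every point found has gap greater than $\eps$. Then $x_\star$ lies in each of the nested sets $Z_n\supseteq\dots\supseteq Z_{N+1}$, so the rule does not stop.

Any $z'\in Z_{k+1}$ has $\ip{x_k-y_k}{z'-y_k}\le0$ and $\ip{g_k}{z'-y_k}\le-\eps$. Hence $\|z'-x_k\|\ge\|z'-y_k\|\ge\eps/M$. Since $x_k$ is the least-norm point of $Z_k$, we get $\|z'\|^2\ge\|x_k\|^2+\eps^2/M^2$. This inequality is strict for $z'=x_\star$. Chaining it gives
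$$\|x_n\|^2+(N-n+1)\eps^2/M^2<R^2 .$$
Also $\ell(x_\star)<f_m-\eps$ for the initial history. Moving $x_n$ slightly toward $x_\star$ therefore gives a plan with all $s_i=M^2$ and objective greater than $\eps$. This contradicts $\Theta_n\le\eps$.
\end{proof}

\section{Conclusion}

One second-order cone program gives the exact value of every high-dimensional subgame for subgradient calls, proximal calls, and their mixtures, with or without an unknown feasible set. Its solution and multiplier give a subgame perfect method, and they also describe the optimal queries of the unconstrained game. In that description, KLM is one endpoint of a continuum of optimal rules, while the step of SPPPA is forced up to ties.

Some cases are not covered. Theorem~\ref{thm:all} does not describe all optimal queries in the constrained game, or all optimal final queries after a history that is not regular. For constrained proximal calls with $M<\infty$, we assume that the oracle reports $g_i$ and $\nu_i$ separately. It would be of interest to find the value of a history when only the combination $\eta_ig_i+\nu_i$ is observed.

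\end{document}
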